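\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}

\title{\bf On Leadership Emergence in Opinion Dynamics:\\
The Sharp Worst-Case Threshold, and the Exact Leader Set\\
under Strong Conviction and Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Alutto, Zino, Johansson, and Fontan, opinions follow Friedkin--Johnsen dynamics, while each agent's leadership follows a replicator equation that rewards conviction and penalizes disagreement. The known condition for an agent to become a leader is only sufficient, and it requires an initial leadership above $1/2$. For initial leadership levels in $(0,1)$, we give two exact conditions. First, we characterize the agents that become leaders in every network. The optimal threshold on the initial leadership is strictly below the known one and, for a fixed nonzero initial opinion, decays exponentially in the conviction parameter. Second, suppose that all conviction parameters are at least $4$, and that the initial opinions are nonzero and either share a sign or satisfy an explicit homophily inequality. We prove that the coupled dynamics then converges, with no symmetry or connectivity requirement on the network. The leaders and the final leadership of every follower are determined by the fixed point of an explicit contraction.
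\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen model~\cite{FJ} and its continuous-time analogue~\cite{Taylor}, the attachment of an individual to their initial opinion is a fixed parameter. Such models describe what leaders do to a group, but not how leaders arise. Reflected-appraisal models let influence change along a sequence of discussions~\cite{Jia}. More recently, Alutto, Zino, Johansson, and Fontan let leadership and opinions evolve together within one discussion. In~\cite{AZJF0} they studied a first such model through contraction conditions and time-scale separation. In~\cite{AZJF} they replaced its leadership law with a replicator equation, which gives the model considered here.

The central question of~\cite{AZJF} is who becomes a leader. Each agent $i$ has an opinion $x_i\in[-1,1]$, a leadership level $y_i\in[0,1]$, and a conviction parameter $\rho_i>0$. The main result~\cite[Theorem~1]{AZJF} shows that $y_i(t)\to1$ under hypotheses that include $\rho_i>1$ and
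\begin{equation}\label{eq:old}
y_i(0)>\frac{\sqrt{\rho_i}}{(\sqrt{\rho_i}-1)(1+|x_i(0)|)}.
\end{equation}
This inequality can hold only if $\rho_i>4$ and $y_i(0)>1/2$. It therefore concerns agents that already lean towards leading, and it cannot detect those who lead because of their position in the network. To our knowledge, no better condition and no convergence theorem for general networks have been published for this model.

We improve this result in two ways, for initial leadership levels in $(0,1)$. Theorem~\ref{th:local} gives a necessary and sufficient condition for an agent to become a leader in every network. Its threshold on $y_i(0)$ is strictly smaller than~\eqref{eq:old}, is explicit up to a factor $e$, and decays exponentially in $\rho_i$ for fixed $x_i(0)\ne0$.

Any further improvement must use information about the other agents, and Theorem~\ref{th:global} does so. For instance, let all $\rho_i\ge4$ and let all initial opinions be positive. Then, for every influence matrix $W$, the dynamics converges, the limit opinions are the unique solution of
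\[
x_i^*=\max\Big\{x_i(0),\ \frac{\sum_jW_{ij}x_j^*}{1+\sqrt{\rho_i}}\Big\},
\]
and agent $i$ becomes a leader if and only if $x_i^*=x_i(0)$. The theorem also covers nonzero opinions of both signs under a homophily inequality.

The first result uses comparison with a planar cooperative system. The second follows the compositional approach to dissipative networks~\cite{AMP}. It uses relative entropy, a classical Lyapunov and storage function for replicator equations~\cite{HS,MS}. The main new step is to show that a single agent, driven by a neighborhood on its own side of the issue, has $L^2$ gain smaller than one.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:general} studies one agent driven by its neighborhood. Section~\ref{sec:results} contains the two theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Leadership-opinion model}\label{sec:model}

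\subsection{State variables and dynamics}

There are $n$ agents, who interact through a nonnegative row-stochastic matrix $W$. We write
\[
p_i:=x_i(0),\qquad r_i:=\sqrt{\rho_i},\qquad s_i(x):=\sum\nolimits_jW_{ij}x_j .
\]
The model of~\cite{AZJF} is
\begin{equation}\label{eq:model}
\begin{cases}
\dot x_i=-x_i+y_ip_i+(1-y_i)s_i(x),\\
\dot y_i=y_i(1-y_i)\big(\rho_ix_i^2-(x_i-s_i(x))^2\big).
\end{cases}
\end{equation}
The set $[-1,1]^n\times[0,1]^n$ is positively invariant~\cite[Lemma~1]{AZJF}. Agent $i$ \emph{becomes a leader} if $y_i(t)\to1$. A leadership level that starts at $0$ or $1$ is constant, so we exclude these values throughout.

\begin{assumption}\label{ass:basic}
$p\in[-1,1]^n$ and $y(0)\in(0,1)^n$.
\end{assumption}

By uniqueness of solutions, $y(t)\in(0,1)^n$ for all $t\ge0$.

\subsection{A single agent driven by its neighborhood}

An agent sees the network only through the signal $s(t)=s_i(x(t))$. When we study one agent, we drop its index, so that all symbols denote scalars:
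\begin{equation}\label{eq:agent}
\dot x=-x+yp+(1-y)s,\qquad \dot y=y(1-y)h,\qquad h:=\rho x^2-(x-s)^2,
\end{equation}
with $x(0)=p$ and $y(0)\in(0,1)$. These equations are invariant under $(x,s,p)\mapsto(-x,-s,-p)$, so we may take $p\ge0$.

\section{General results on a single agent}\label{sec:general}

\subsection{An opposing neighborhood}

For the constant input $s\equiv-m$, with $m\in(0,1]$, system~\eqref{eq:agent} becomes
\begin{equation}\label{eq:planar}
\dot X=(p+m)Y-(X+m),\qquad \dot Y=Y(1-Y)H_m(X),
\end{equation}
where
\[
H_m(X):=\rho X^2-(X+m)^2=\big((r-1)X-m\big)\big((r+1)X+m\big).
\]
If $(r-1)p>m$, it has the equilibrium
\[
\bar x(m):=\frac m{r-1}<p,\qquad \bar y(m):=\frac{\bar x+m}{p+m}=\frac{rm}{(r-1)(p+m)}<1 .
\]
The bound in~\eqref{eq:old} is exactly $\bar y(1)$. The optimal threshold will instead be read off the stable manifold of this equilibrium.

\begin{lemma}\label{lem:sep}
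Let $p,m\in(0,1]$ and $(r-1)p>m$. Then $(\bar x,\bar y)$ is a hyperbolic saddle of~\eqref{eq:planar}. Up to the line $X=p$, the right branch of its stable manifold is the graph of a decreasing function $\Gamma_m:[\bar x,p]\to(0,\bar y]$. The number $\theta(m):=\Gamma_m(p)$ depends continuously on $m$, and
\begin{equation}\label{eq:theta}
\bar y\,e^{-J-1}\le\theta(m)\le\bar y\,e^{-J},\qquad J:=\int_{\bar x}^{p}\frac{H_m(X)}{X+m}\,dX>0 .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian at $(\bar x,\bar y)$ has rows $(-1,\ p+m)$ and $(2rm\bar y(1-\bar y),\ 0)$. Its determinant is negative and its trace is $-1$. So the equilibrium is a saddle, its negative eigenvalue is below $-1$, and the corresponding eigenvector has negative slope. Near the saddle, the right stable branch therefore lies in $\{X>\bar x,\ 0<Y<\bar y\}$. In this region $\dot X<0$, and orbits solve
\begin{equation}\label{eq:orbit}
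\frac{dY}{dX}=-\frac{Y(1-Y)H_m(X)}{X+m-(p+m)Y}.
\end{equation}
The denominator is at least $X-\bar x$, and $H_m(X)/(X-\bar x)$ is positive and bounded on $(\bar x,p]$. Hence $-CY\le dY/dX<0$ for some constant $C$, and the branch extends to $X=p$ as a positive decreasing graph. The local stable manifold of a hyperbolic equilibrium depends continuously on parameters~\cite{PdM}, and so do solutions of~\eqref{eq:orbit} away from the saddle. Thus $\theta$ is continuous.

For $\bar x<X\le p$ we have $X+m\le p+m\le(X+m)/\bar y$. So the denominator in~\eqref{eq:orbit} lies between $(X+m)(1-Y/\bar y)$ and $(X+m)(1-Y)$. Along $\Gamma=\Gamma_m$, this gives
\[
-\Gamma'\Big(\frac1\Gamma-\frac{1-\bar y}{\bar y(1-\Gamma)}\Big)\le\frac{H_m(X)}{X+m}\le-\frac{\Gamma'}{\Gamma}.
\]
Integrating and using $1-\Gamma\ge1-\bar y$, we obtain $\ln(\bar y/\theta)-1\le J\le\ln(\bar y/\theta)$.
\end{proof}

\subsection{A concordant neighborhood}

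Let $p\in(0,1]$. We call a $C^1$ input $s$ \emph{concordant} if
\[
0\le s\le1\qquad\text{and}\qquad \dot s\ge-s .
\]
Such an input keeps $x$ in $[0,1]$. In this subsection we write
\[
b:=1-y,\qquad \sigma:=s-p,\qquad z:=\ln(b/y),
\]
and $u_\pm:=\max\{\pm u,0\}$. We first show that a concordant input cannot drive leadership to zero.

\begin{lemma}\label{lem:persist}
Let $\rho\ge4$ and $p\in(0,1]$, and let $s$ be concordant on $[0,T]$. Then the following hold on $[0,T]$:
\begin{itemize}
\item[(i)] $\frac d{dt}(z-2xs)\le N:=-(s-x)^2-(\rho-2)x^2+2ys\sigma$, and $N\le-\frac23s^2+2ys\sigma$;
\item[(ii)] $y\ge\eta$ and $x\ge\eta p$, where $\eta:=e^{-2}\min\{y(0),1/3\}$;
\item[(iii)] $yp\le\frac23rx$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\dot z=-h=s^2-2xs-(\rho-1)x^2$. From $\dot x=s-x-y\sigma$ and $\dot s\ge-s$ we get $\frac d{dt}(xs)\ge s^2-2xs-ys\sigma$. This proves the first inequality. The second follows from $(s-x)^2+2x^2\ge\frac23s^2$.

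(ii) Suppose $y(t)<1/3$. Let $t_0$ be the last time before $t$ at which $y=1/3$, or $t_0=0$ if there is none. Since $\sigma\le s$, we have $N\le0$ on $[t_0,t]$. As $xs\in[0,1]$, part (i) gives $z(t)\le z(t_0)+2$. Hence $1/y(t)=1+e^{z(t)}\le e^2/y(t_0)$, and $y(t)\ge\eta$. Then $\dot x\ge-x+\eta p$, which yields $x\ge\eta p$.

(iii) Let $\chi:=x/(yp)$. Using $s\ge0$, $h\le\rho x^2$, $p\le1$, and $by^2\le4/27$, we find
\[
\dot\chi=1-\chi+\frac{bs}{yp}-\chi bh\ \ge\ 1-\chi-\tfrac4{27}\rho\chi^3 .
\]
For $\chi<3/(2r)$ the right-hand side exceeds $1-2/r\ge0$. Since $\chi(0)>1$, it follows that $\chi\ge3/(2r)$ throughout.
\end{proof}

The next result is the main technical step. It holds for deviations of any size from a constant reference input.

\begin{proposition}\label{prop:gain}
Let $\rho\ge4$ and $p\in(0,1]$, and let $s$ be concordant on $[0,\infty)$. Fix $s^*\in[-1,1]$ and put $x^*:=\max\{p,\ s^*/(1+r)\}$. Then there are constants $\gamma\in(0,1)$ and $C$ such that
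\begin{equation}\label{eq:gain}
\int_0^T(x-x^*)^2dt\le C+\gamma\int_0^T(s-s^*)^2dt\qquad\text{for all }T\ge0 .
\end{equation}
If $s^*\ge2p$, the hypothesis $\rho\ge4$ can be replaced by $\rho\ge1$.
\end{proposition}

\begin{proof}
Put $\xi:=x-x^*$, $\delta:=s-s^*$, and $d:=s^*-p$. Note that $|\xi|\le1$ and $\sigma=d+\delta$. It suffices to find a locally Lipschitz function $S(t)$, bounded below, such that almost everywhere
\begin{equation}\label{eq:diss}
\dot S\le-c_1\xi^2+c_2\delta^2,\qquad\text{with constants }0<c_2<c_1 .
\end{equation}
We distinguish three cases.

\medskip\noindent\emph{Case 1: $s^*\ge2p$.} Here we use only $r\ge1$. Define
\[
k:=\frac{s^*}{x^*}-1\in[1,r],\qquad y^*:=\frac{kx^*}d\in(0,1],\qquad \lambda:=\frac{k(1-y^*)}{y^*}=1-\frac p{x^*}\in[0,1).
\]
Either $k=r$, or $x^*=p$ and $y^*=1$. Let
\[
\beta:=y^*-y,\qquad w:=\dot x,\qquad E:=(k+1)\xi-\delta=(k+1)x-s,\qquad G:=s+(k-1)x .
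\]
Then~\eqref{eq:agent} gives
\begin{equation}\label{eq:id}
d\beta=w+\xi-b\delta,\qquad h=EG+(\rho-k^2)x^2 .
\end{equation}
The function $K:=-y^*\ln y-(1-y^*)\ln b$ is nonnegative and satisfies $\dot K=-\beta h$. Take
\[
S:=K/y^*-d\beta\xi+(k+\tfrac12)\xi^2 .
\]
Using $\dot\beta=-byh$ and the first identity in~\eqref{eq:id}, we obtain
\begin{equation}\label{eq:Sdot}
-\dot S=\Big(\frac\beta{y^*}-d\,by\xi\Big)h+w^2-bw\delta-2kw\xi .
\end{equation}
If $k=r$, then $h=EG$. Otherwise $h\ge EG$, and the coefficient of $h$ is $b(1-d\,y\xi)\ge0$. In both cases, replacing $h$ by $EG$ gives a lower bound for $-\dot S$.

Now $G=2y^*d+\delta+(k-1)\xi$ and $\beta/y^*=b-\lambda y/k$. Together with~\eqref{eq:id} and $\delta+(k-1)\xi=2k\xi-E$, these give
\[
\frac{\beta G}{y^*}=2w+bE+y\Big(2(1-\lambda)\xi+\frac{\lambda E}k\Big).
\]
Multiply by $E$, and use $E^2/k-2E\xi\ge-k\xi^2$ and $0\le\lambda\le1$:
\[
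\frac{\beta EG}{y^*}\ge2wE+bE^2+y(2E\xi-k\xi^2).
\]
After substitution in~\eqref{eq:Sdot}, the terms that contain $w$ add up to
\[
w^2+2w\big(\xi-(1+\tfrac b2)\delta\big)\ \ge\ -\big(\xi-(1+\tfrac b2)\delta\big)^2\ \ge\ -y(\xi-\delta)^2-b(\xi-\tfrac32\delta)^2 ,
\]
where the last step is convexity of the square. Put $\alpha:=d\,byG/k$. Since $0<d\le1$ and $0\le G\le k$, we have $0\le\alpha\le by$. We have shown that
\begin{equation}\label{eq:convex}
-\dot S\ge yQ_0+bQ_2-\alpha kE\xi=(y-\alpha)Q_0+2\alpha Q_1+(b-\alpha)Q_2,
\end{equation}
where
\begin{align*}
Q_0&:=2E\xi-k\xi^2-(\xi-\delta)^2=(k+1)\xi^2-\delta^2,\\
Q_2&:=E^2-(\xi-\tfrac32\delta)^2=k(k+2)\xi^2-(2k-1)\xi\delta-\tfrac54\delta^2,\\
Q_1&:=\tfrac12(Q_0+Q_2-kE\xi)=(k+\tfrac12)\xi^2-\tfrac{k-1}2\xi\delta-\tfrac98\delta^2 .
\end{align*}
The right-hand side of~\eqref{eq:convex} is a convex combination of these three forms. Each of them dominates $Q:=(k+1)\big(\frac34\xi^2-\frac{17}{24}\delta^2\big)$, because $k\ge1$ and
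\begin{align*}
Q_0-Q&=\tfrac{k+1}4\xi^2+\tfrac{17k-7}{24}\delta^2,\\
Q_1-Q&=\tfrac{k-1}4(\xi-\delta)^2+\tfrac{11k-4}{24}\delta^2,\\
Q_2-Q&=\tfrac{2k-1}6(3\xi-\delta)^2+(k-1)\big((k-\tfrac34)\xi^2+\tfrac38\delta^2\big).
\end{align*}
Hence $\dot S\le-Q$, which is~\eqref{eq:diss}.

\medskip
In the remaining two cases $x^*=p$, so that $\dot\xi=-\xi+b\sigma$.

\medskip\noindent\emph{Case 2: $p\le s^*<2p$.} Here $0\le d<p$. The function $S_0:=\xi^2-\ln y$ satisfies
\[
\dot S_0=-2\xi^2+b(\sigma^2+\xi^2-\rho x^2).
\]
Take $S:=S_0+2d\,\xi_-+\frac12\xi_-^2\ge0$. At almost every time with $\xi\ge0$ we have $\dot S=\dot S_0$. At such times $\rho x^2\ge4(p+\xi)^2\ge4d^2+\xi^2$ and $\sigma^2\le4d^2+\frac43\delta^2$. Therefore
\begin{equation}\label{eq:pos}
\dot S\le-2\xi^2+\tfrac43\delta^2 .
\end{equation}
When $\xi<0$, the derivatives of the two added terms are
\[
2d\,\xi-2d\,b\sigma\le-2d\,b\sigma\qquad\text{and}\qquad -\xi^2+b\xi(d+\delta)\le-\tfrac12\xi^2+\tfrac12\delta^2 .
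\]
Moreover, $\sigma^2-2d\,\sigma=\delta^2-d^2\le\delta^2$. With $c:=\eta p$, Lemma~\ref{lem:persist}(ii) gives $\rho x^2\ge c^2\xi^2$. Adding up,
\[
\dot S\le-(\tfrac32+c^2)\xi^2+\tfrac32\delta^2 .
\]
Since $c^2\le1/2$, inequality~\eqref{eq:pos} implies the same bound for $\xi\ge0$. This proves~\eqref{eq:diss}.

\medskip\noindent\emph{Case 3: $s^*<p$.} Take $S:=\xi^2+\frac9{16}e^{2(z-2xs)}\ge0$. By Lemma~\ref{lem:persist}(i) and $2b\sigma\xi\le\xi^2+b^2\sigma^2$,
\[
\dot S\le-\xi^2+B,\qquad B:=b^2\Big(\sigma^2+\frac{9e^{-4xs}}{8y^2}N\Big).
\]
Since $\sigma_+\le|\delta|$, it is enough to prove that $B\le\frac89\sigma_+^2$.

Suppose first that $s\le p$. Then $N\le-(\rho-2)x^2\le-\frac12\rho x^2$, so $B\le0$ follows once we show
\begin{equation}\label{eq:need}
y(p-s)e^{2xs}\le\tfrac34rx .
\end{equation}
Let $\omega:=\max\{x,3/4\}$. Then $yp\le rx/(2\omega)$. This follows from Lemma~\ref{lem:persist}(iii) if $\omega=3/4$, and from $r\ge2$ if $\omega=x$. The inequality $ue^{-u}\le e^{-1}$ with $u=2\omega(1-s)$ gives $(1-s)e^{2\omega s}\le e^{2\omega-1}/(2\omega)$. As $p-s\le p(1-s)$ and $x\le\omega$,
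\[
y(p-s)e^{2xs}\le rx\,\frac{e^{2\omega-1}}{4\omega^2}\le\frac{4\sqrt e}9\,rx .
\]
The last step holds because $e^{2\omega}/\omega^2$ is decreasing on $[3/4,1]$. Since $4\sqrt e/9<3/4$, this proves~\eqref{eq:need}.

Suppose now that $s>p$. Then $0<\sigma\le s$, and we use $N\le-\frac23s^2+2ys\sigma$.
\begin{itemize}
\item If $y\le1/12$, then $N\le-\frac12\sigma^2$, so $B\le b^2\sigma^2(1-81e^{-4})\le0$.
\item If $1/12\le y\le1/3$, then $N\le0$, so $B\le(11/12)^2\sigma^2\le\frac89\sigma^2$.
\item If $y\ge1/3$, the AM--GM inequality gives $2ys\sigma\le\frac83y^3\sigma^2+\frac13s^2+\frac13s\sigma$. Hence $N\le\frac83y^3\sigma^2$, and $B\le(b^2+3b^2y)\sigma^2\le(\frac49+\frac49)\sigma^2$.
\end{itemize}
Thus~\eqref{eq:diss} holds with $c_1=1$ and $c_2=8/9$.
\end{proof}

\section{Leadership emergence}\label{sec:results}

We now return to the network. Section~\ref{sec:local} finds the agents that lead whatever the others do. Section~\ref{sec:global} determines the outcome for every agent under a conviction and homophily assumption.

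\subsection{Necessary and sufficient conditions for guaranteed leadership}\label{sec:local}

Fix the data $(\rho_i,p_i,y_i(0))$ of an agent, and let $m\in(0,1]$. An \emph{$m$-environment} is any instance of~\eqref{eq:model} under Assumption~\ref{ass:basic} that contains this agent and satisfies $|s_i(x(t))|\le m$ for all $t\ge0$. In particular, every instance that contains the agent is a $1$-environment. We write $\theta_i(m)$ for the threshold of Lemma~\ref{lem:sep} with $\rho=\rho_i$ and $p=|p_i|$.

\begin{theorem}\label{th:local}
Let $\rho_i>0$, $p_i\in[-1,1]$, $y_i(0)\in(0,1)$, and $m\in(0,1]$. Agent $i$ becomes a leader in every $m$-environment if and only if
\begin{equation}\label{eq:sharp}
(r_i-1)|p_i|>m\qquad\text{and}\qquad y_i(0)>\theta_i(m).
\end{equation}
If~\eqref{eq:sharp} holds, then in every $m$-environment $y_i(t)\ge y_i(0)$ for all $t$, and $(x_i,y_i)\to(p_i,1)$ exponentially fast. If it fails, there is an $m$-environment with two agents in which agent $i$ does not become a leader.
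\end{theorem}

\begin{proof}
We drop the index and assume $p\ge0$.

\emph{Sufficiency.} Let $(X,Y)$ solve~\eqref{eq:planar} from $(p,y(0))$. It starts in
\[
\mc A:=\{(X,Y):\ \bar x<X\le p,\ \Gamma_m(X)<Y<1\}.
\]
This set is positively invariant. Indeed, by uniqueness of solutions neither the graph of $\Gamma_m$ nor the line $Y=1$ can be reached. Moreover, $\dot X>0$ when $X=\bar x$ and $Y>\bar y$, and $\dot X<0$ when $X=p$ and $Y<1$.

In $\mc A$ the variable $Y$ increases. So $Y$ converges, then $X$ converges, and the limit is an equilibrium in the closure of $\mc A$. It is therefore $(\bar x,\bar y)$ or $(p,1)$. A solution that tends to the saddle with $X>\bar x$ eventually lies on the graph of $\Gamma_m$, which is disjoint from $\mc A$. Hence $(X,Y)\to(p,1)$.

Now take any $m$-environment. As long as $x\ge\bar x$, the bound $|s|\le m$ gives
\[
\dot x\ge(p+m)y-(x+m),\qquad \dot y\ge y(1-y)H_m(x).
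\]
On $[\bar x,1]\times[0,1]$ the vector field~\eqref{eq:planar} is smooth, and each component is nondecreasing in the other variable. For such a field, the M\"uller--Kamke comparison theorem~\cite{Walter} states that a supersolution stays componentwise above the solution with the same initial value. Thus $x\ge X$ and $y\ge Y$ up to and including the first time at which $x=\bar x$. Since $X>\bar x$, there is no such time.

Consequently $y\ge Y\ge y(0)$ and $h\ge H_m(X)\to H_m(p)>0$. So $1-y$ decays exponentially. The same is then true of $x-p$, because $\dot x=-(x-p)+(1-y)(s-p)$.

\emph{Necessity.} For $m'\in(0,m]$, let the agent listen only to a second agent, who has initial opinion $-m'$ and listens only to itself. This is an $m$-environment, in which $(x,y)$ solves~\eqref{eq:planar} with parameter $m'$.

Suppose that $(r-1)p\le m$, and take $m'=m$. The factorization of $H_m$ shows that $H_m\le0$ on $[-m/(r+1),p]$. Also, $x\le p$ at all times. If $y\to1$, then $x\to p$, so $y$ is eventually nonincreasing. This is impossible, since $y<1$.

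Suppose that $(r-1)p>m$ and $y(0)\le\theta(m)$. By Lemma~\ref{lem:sep}, $\theta$ is continuous on $(0,m]$, and $\theta(m')\le\bar y(m')\to0$ as $m'\to0$. Choose $m'\in(0,m]$ with $\theta(m')=y(0)$. Then $(p,y(0))$ lies on the stable manifold of the saddle for $m'$, and $y\to\bar y(m')<1$.
\end{proof}

\begin{remark}
For $\rho_i>1$, inequality~\eqref{eq:old} implies~\eqref{eq:sharp} with $m=1$. So Theorem~\ref{th:local} contains~\cite[Theorem~1]{AZJF}, apart from the trivial case $y_i(0)=1$. By~\eqref{eq:theta}, it divides the threshold~\eqref{eq:old} by a factor between $e^J$ and $e^{J+1}$. For fixed $p=|p_i|>0$,
\[
J=\rho_i\Big(\frac{p^2}2-p+\ln(1+p)\Big)+O(1)\qquad\text{as }\rho_i\to\infty ,
\]
and the coefficient of $\rho_i$ is positive. For example, let $\rho_i=25$ and $|p_i|=0.9$. Then~\eqref{eq:old} requires $y_i(0)>0.657$, whereas~\eqref{eq:theta} shows that $y_i(0)\ge0.053$ suffices.
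\end{remark}

\subsection{Identifying all leaders and followers}\label{sec:global}

Assume that all $p_j\ne0$, and let $\eps_j$ be the sign of $p_j$. Let $\mc L$ be any set, possibly empty, of agents that satisfy~\eqref{eq:sharp} with $m=1$. Define
\[
\ell_j:=\begin{cases}(1+|p_j|)\,y_j(0)-1,& j\in\mc L,\\[2pt]
e^{-2}|p_j|\min\{y_j(0),1/3\},& j\notin\mc L.\end{cases}
\]

\begin{assumption}\label{ass:hom}
Every agent has $\rho_i\ge4$ and $p_i\ne0$. Moreover, for some choice of $\mc L$,
\begin{equation}\label{eq:hom}
\sum_{j:\,\eps_j=\eps_i}W_{ij}\ell_j>\sum_{j:\,\eps_j\ne\eps_i}W_{ij}\qquad\text{for all }i\notin\mc L .
\end{equation}
\end{assumption}

If all initial opinions have the same sign, then~\eqref{eq:hom} holds with $\mc L=\emptyset$ for every $W$ and every $y(0)\in(0,1)^n$. With two camps, it limits the weight that an agent outside $\mc L$ gives to the opposite camp. Agents in $\mc L$ may listen to anyone.

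\begin{lemma}\label{lem:conc}
Under Assumptions~\ref{ass:basic} and~\ref{ass:hom}, the signal $\eps_is_i(x(t))$ is concordant on $[0,\infty)$ for every $i\notin\mc L$.
\end{lemma}

\begin{proof}
By~\eqref{eq:hom}, every $u\in[-1,1]^n$ satisfies
\begin{equation}\label{eq:imp}
\eps_ju_j\ge\ell_j\ \text{ for all }j\quad\Longrightarrow\quad\eps_is_i(u)>0\ \text{ for all }i\notin\mc L .
\end{equation}
Let $v_j:=x_j+\dot x_j=y_jp_j+(1-y_j)s_j(x)\in[-1,1]$. Then $s_i(x)+\frac d{dt}s_i(x)=s_i(v)$. For $j\in\mc L$, Theorem~\ref{th:local} gives $y_j\ge y_j(0)$, so $\eps_jv_j\ge\ell_j$ at all times.

Applying~\eqref{eq:imp} to $u=p$ gives $\eps_js_j(x(0))>0$ for $j\notin\mc L$. For these agents $\eps_jv_j(0)\ge y_j(0)|p_j|\ge\ell_j$. By~\eqref{eq:imp} again, $\eps_is_i(v(0))>0$ for all $i\notin\mc L$.

Suppose that $T$ is the first time at which $s_i(v)=0$ for some $i\notin\mc L$. For each $j\notin\mc L$, the function $e^t\eps_js_j(x(t))$ is nondecreasing on $[0,T]$, so $\eps_js_j(x)$ is concordant there. Lemma~\ref{lem:persist}(ii) gives $\eps_jv_j(T)\ge y_j(T)|p_j|\ge\ell_j$. Now~\eqref{eq:imp} with $u=v(T)$ contradicts the choice of $T$. Hence $\eps_is_i(v)>0$ at all times, which implies the claim.
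\end{proof}

Define $\Phi:[-1,1]^n\to[-1,1]^n$ by
\[
\Phi_i(x):=\eps_i\max\Big\{|p_i|,\ \frac{\eps_is_i(x)}{1+r_i}\Big\}.
\]
In the maximum norm, $\Phi$ is a contraction with factor at most $\max_i1/(1+r_i)$. Let $x^*$ be its unique fixed point, and put $s_i^*:=s_i(x^*)$. Neither depends on $y(0)$.

\begin{theorem}\label{th:global}
Under Assumptions~\ref{ass:basic} and~\ref{ass:hom}, the solution of~\eqref{eq:model} converges, and $x(t)\to x^*$. Moreover:
\begin{itemize}
\item[(i)] agent $i$ becomes a leader if and only if $\eps_is_i^*\le(1+r_i)|p_i|$, that is, if and only if $x_i^*=p_i$;
\item[(ii)] every other agent satisfies
\[
\lim_{t\to\infty}y_i(t)=\frac{s_i^*-x_i^*}{s_i^*-p_i}\in\Big(\frac{r_i}{1+r_i},\,1\Big).
\]
\end{itemize}
In particular, this holds for every $W$ and every $y(0)\in(0,1)^n$ when all $\rho_i\ge4$ and the initial opinions are all positive or all negative.
\end{theorem}

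\begin{proof}
Let $I_i(T):=\int_0^T(x_i-x_i^*)^2dt$. For $i\in\mc L$ we have $(1+r_i)|p_i|>1$, so $x_i^*=p_i$. By the exponential convergence in Theorem~\ref{th:local}, $I_i$ is bounded.

For $i\notin\mc L$, Lemma~\ref{lem:conc} allows us to apply Proposition~\ref{prop:gain} to $(\eps_ix_i,y_i)$, with input $\eps_is_i(x)$ and reference $\eps_is_i^*$. The reference opinion is then $\eps_ix_i^*$, because $x^*=\Phi(x^*)$. By Jensen's inequality,
\[
(s_i(x)-s_i^*)^2\le\sum\nolimits_jW_{ij}(x_j-x_j^*)^2 .
\]
As there are finitely many agents, we obtain $\gamma<1$ and $C$ such that $I_i(T)\le C+\gamma\max_jI_j(T)$ for all $i$ and $T$. Hence $\max_iI_i(T)\le C/(1-\gamma)$ for all $T$.

Barbalat's lemma~\cite{Khalil} states that a uniformly continuous function whose integral over $[0,\infty)$ converges must tend to zero. Both $\dot x$ and $\ddot x$ are bounded, since~\eqref{eq:model} is polynomial and the state is bounded. Applying the lemma to $(x_i-x_i^*)^2$ gives $x\to x^*$. Applying it to $\dot x_i$ then gives $\dot x\to0$. The opinion equation now yields
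\begin{equation}\label{eq:limit}
(1-y_i)\big(s_i(x)-p_i\big)\to x_i^*-p_i .
\end{equation}

If $x_i^*\ne p_i$, then $s_i^*=(1+r_i)x_i^*$ and $0<p_i/x_i^*<1$. By~\eqref{eq:limit},
\[
y_i\to\frac{s_i^*-x_i^*}{s_i^*-p_i}=\frac{r_i}{1+r_i-p_i/x_i^*}\in\Big(\frac{r_i}{1+r_i},\,1\Big).
\]
If $x_i^*=p_i$ and $s_i^*\ne p_i$, then~\eqref{eq:limit} gives $y_i\to1$. Finally, if $x_i^*=p_i=s_i^*$, then
\[
\frac d{dt}\ln\frac{y_i}{1-y_i}=\rho_ix_i^2-(x_i-s_i(x))^2\to\rho_ip_i^2>0,
\]
and again $y_i\to1$.
\end{proof}

\begin{remark}
The possible forms of an equilibrium, including the quotient in (ii), were listed in~\cite[Lemma~3]{AZJF}. Theorem~\ref{th:global} shows that an equilibrium is reached and identifies it. For positive opinions, $x=\Phi(x)$ is the Bellman equation of a discounted optimal stopping problem~\cite{Puterman}. A random walk with transition matrix $W$, when at $i$, may stop and collect $p_i$, or continue with discount factor $1/(1+r_i)$. The leaders are exactly the states where stopping is optimal.
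\end{remark}

As an example, take a directed cycle with $W_{21}=W_{32}=W_{13}=1$, all $\rho_i=4$, and $p=(0.9,0.2,0.15)$. No agent satisfies~\eqref{eq:old}. The fixed point is $x^*=(0.9,0.3,0.15)$, so $y(t)\to(1,6/7,1)$ from every $y(0)\in(0,1)^3$. The agent with the weakest opinion becomes a leader, while the agent with the intermediate opinion does not.

\begin{remark}\label{rem:hyp}
Inequality~\eqref{eq:hom} cannot simply be dropped. In the two-agent network~\eqref{eq:planar} with $(r-1)p>m$, the first agent becomes a leader if $y(0)>\theta(m)$, but not if $y(0)=\theta(m)$. Some lower bound on conviction is also needed. If $\rho<1$ and the input is a constant in $(0,(1-r)p)$, then $x^*=p$, but $h<0$ near $x=p$, so $y\not\to1$.

For nonzero opinions of one sign, the bound $\rho_i\ge4$ can be relaxed to $\rho_i\ge1$ for each agent with $|s_i^*|\ge2|p_i|$. Indeed, $x_j$ and $v_j$ then stay in $[\min_ip_i,\max_ip_i]$, so all inputs are concordant, and the last sentence of Proposition~\ref{prop:gain} applies.
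\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found the optimal condition on an agent's own data that guarantees leadership in the model of~\cite{AZJF}. When all $\rho_i\ge4$ and the nonzero initial opinions share a sign or satisfy~\eqref{eq:hom}, we have also proved convergence and determined the outcome for every agent. Two questions remain open. The first is whether Theorem~\ref{th:global} holds for opinions of one sign under the sole requirement $\rho_i\ge1$. The second is whether trajectories converge for opinions of both signs without homophily, where the set of leaders can depend on $y(0)$.

\end{document}
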